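\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\alt}{\mathrm{Alt}}
\newcommand{\calt}{\overline{\mathrm{Alt}}}
\newcommand{\bT}{\overline T{}^\star}
\newcommand{\hd}{\widehat d}
\newcommand{\hF}{\widehat F}
\newcommand{\hi}{\widehat\imath}
\newcommand{\eps}{\varepsilon}

\title{Gradient Ascent for Active Exploration\\ with Arbitrary Reward Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
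M\'enard (2019) proved that a gradient ascent is asymptotically optimal for fixed confidence Active Exploration with finitely many Gaussian arms, open convex hypotheses and bounded sub-gradients. We extend this theorem to arbitrary reward distributions, arbitrary hypotheses and countably many arms. The constant we reach is the characteristic time of the weak closure of the alternatives. It matches the classical lower bound whenever the alternatives are closed. With finitely many arms it also matches it for every question on regular exponential families, for every question on the means of bounded or heavy-tailed arms, and for the best median among atomless arms. An example with two open convex hypotheses shows that no algorithm can dispense with the closure in general.
\end{abstract}

\section{Introduction}

Since \citet{chernoff1959} and \citet{garivier2016}, the cost of identifying a property of a bandit problem with confidence $1-\delta$ has been measured against the lower bound $T^\star\log(1/\delta)$. This bound holds for any distributions and any question. The algorithms known to attain it restrict one or the other.

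A first group treats \emph{general questions in parametric models}. The lazy mirror ascent of \citet{menard2019} is asymptotically optimal for Gaussian arms and finitely many open convex hypotheses, provided that the sub-gradients are bounded. The game-based rules of \citet{degenne2019}, the Frank--Wolfe rule of \citet{wang2021} and the analysis of Track-and-Stop by \citet{poiani2025} add finite confidence bounds for one-parameter exponential families, under boundedness or smoothness conditions. Vector exponential families are studied by \citet{prabhu2020}, and infinitely many experiments with finitely many states of nature by \citet{bessler1960}. A second group treats \emph{particular questions in larger models}: the best mean with unknown variances \citep{jourdan2023}, bounded rewards \citep{jourdan2022} or heavy tails \citep{agrawal2020}, and the best tail risk \citep{agrawal2021}. Each proof relies on the form of the relevant divergence. For quantiles see also \citet{howard2022} and \citet{nikolakakis2020}. The general nonparametric theorems that we know of concern a single stream of observations, with no sampling rule to design \citep{agrawal2025,shekhar2025,ram2026a,ram2026b}.

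In this paper we lift both restrictions together. One algorithm attains, for \emph{every} model and \emph{every} question, the characteristic time computed with the weak closure of the alternatives (Theorem~\ref{th:main}). We show that this is the classical $T^\star$ in a wide range of settings, including that of \citet{menard2019} without the assumption on sub-gradients (Theorem~\ref{th:equal}). We also show that the closure cannot be removed (Theorem~\ref{th:counter}). The algorithm is a multiplicative gradient ascent with no learning rate to tune and no exploration schedule. Our results concern the leading term: we do not improve the remainders of \citet{degenne2019} in their models.

Section~\ref{sec:problem} gives the setting, Section~\ref{sec:lb} the lower bound, and Section~\ref{sec:idea} the ideas and their origins. The algorithm and the main results are in Section~\ref{sec:ascent}. Section~\ref{sec:closure} discusses the closure. The appendices contain the remaining proofs.

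\paragraph{Notation.} For $K\in\{1,2,\dots\}\cup\{\infty\}$, $[1,K]$ is the set of positive integers $a\le K$, and $\Sigma_K$ is the set of probability vectors on it. We write $\KL$ for the Kullback--Leibler divergence, $\kl$ for its Bernoulli version, $\rho(h)=\int h\,\mathrm d\rho$ and $L=\log(1/\delta)$. By convention $0\cdot\infty=0$.

\subsection{Problem description}\label{sec:problem}

Observations lie in a compact metric space $\cX$. This does not restrict the distributions, since every Polish space embeds in such a space. For real rewards we take $\cX=[-\infty,+\infty]$. A bandit problem is a family $\nu=(\nu_a)_{a\in[1,K]}$ of probability distributions on $\cX$. The set $\cM$ of all bandit problems carries the product of the weak topologies, which is compact and metrizable.

We are given finitely or countably many pairwise disjoint nonempty sets $\cS_i\subset\cM$, at least two. \emph{Nothing else is assumed about them.} For $\nu$ in $\cS=\bigcup_i\cS_i$, let $i(\nu)$ be the index of the set that contains $\nu$. Put $\alt(\nu)=\cS\setminus\cS_{i(\nu)}$ and let $\calt(\nu)$ be its closure in $\cM$.

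The $n$-th pull of arm $a$ returns $Y_{a,n}\sim\nu_a$, all these variables being independent. An algorithm chooses arms on the basis of past observations, stops after $\tau_\delta$ pulls and outputs an index $\hi$. It is \emph{$\delta$-correct} if
\[
\PP_\nu\big(\tau_\delta<\infty,\ \hi\ne i(\nu)\big)\le\delta\qquad\text{for all }\nu\in\cS .
\]
Our algorithm will also stop almost surely at every $\nu\notin\calt(\nu)$. This covers all of $\cS$ when the sets $\cS_i$ are relatively open in $\cS$, as in \citep{menard2019}.

\subsection{Lower Bound}\label{sec:lb}

Define two characteristic times $T^\star(\nu)\le\bT(\nu)$ in $[0,\infty]$ by
\[
T^\star(\nu)^{-1}=\sup_{w\in\Sigma_K}\inf_{\lambda\in\alt(\nu)}\sum_a w_a\KL(\nu_a,\lambda_a),\qquad
\bT(\nu)^{-1}=\sup_{w\in\Sigma_K}\inf_{\lambda\in\calt(\nu)}\sum_a w_a\KL(\nu_a,\lambda_a).
\]
We have $\bT(\nu)<\infty$ if and only if $\nu\notin\calt(\nu)$. Indeed, if all $w_a$ are positive, the sum is lower semicontinuous in $\lambda$ and vanishes only at $\nu$, and $\calt(\nu)$ is compact.

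\begin{theorem}[\citep{garivier2016,garivier2019}]\label{th:lb}
For $0<\delta<1/2$ and $\nu\in\cS$, every $\delta$-correct algorithm satisfies $\EE_\nu[\tau_\delta]\ge T^\star(\nu)\kl(\delta,1-\delta)$.
\end{theorem}

The usual proof applies in our generality. Suppose that $\EE_\nu[\tau_\delta]<\infty$ and let $n_a$ be the expected number of pulls of arm $a$. The event $\{\tau_\delta<\infty,\hi=i(\nu)\}$ has probability at least $1-\delta$ under $\nu$ and at most $\delta$ under $\lambda\in\alt(\nu)$. The chain rule and data processing at time $\tau_\delta\wedge n$ give, as $n\to\infty$, $\sum_a n_a\KL(\nu_a,\lambda_a)\ge\kl(\delta,1-\delta)$. One then divides by $\sum_a n_a$.

\subsection{Intuition: how can the assumptions be avoided?}\label{sec:idea}

This section is informal. There are two difficulties.

The first is to measure the evidence against an alternative, since the divergence from an empirical distribution to $\lambda_a$ is often infinite. We use the Donsker--Varadhan formula \citep[Lemma~1.4.3]{dupuis1997},
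\begin{equation}\label{eq:dv}
\KL(\rho,\rho')=\sup_{h\in C(\cX)}\big\{\rho(h)-\log\rho'(e^h)\big\},
\end{equation}
with a growing finite list of functions $h$. By compactness of $\calt(\nu)$, finitely many functions and finitely many arms nearly suffice against all the alternatives at once. Variational formulas and weak compactness play a similar part for a single stream in \citep{shekhar2025,ram2026a}.

The second is to maximize a function $F(w)=\inf_\lambda\sum_a w_a\KL(\nu_a,\lambda_a)$ that is not smooth, may have unbounded sub-gradients, and may even be infinite. If $g$ is the sub-gradient given by a closest alternative, then $w\cdot g=F(w)$. So the \emph{shares} $w_ag_a/F(w)$ form a probability vector, however large $g$ is. We sample according to these shares. This is the information-directed selection of \citet{you2023} and \citet{qin2023}, who prove its optimality for specific questions such as Gaussian Best Arm Identification. It is also an online form of the portfolio iteration of \citet{cover1984}. The logarithmic potential with which we analyze it is familiar in that setting \citep{orseau2017}.

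With steps of size $1/t$, the potential only shows that the proportions are good at \emph{some} round. To show that they remain good enough, we use the proportions of that round as a comparator, a device borrowed from the last-iterate analysis of \citet{shamir2013}. Here it has an additional benefit. This comparator puts little weight on arms that have rarely been pulled, so its estimation error is polynomially small in $t$ even if some arms are barely explored.

\section{Gradient Ascent}\label{sec:ascent}

Fix a dense sequence $(h_j)_{j\ge0}$ in $C(\cX)$ with $h_0=0$ and $|h_j|_\infty\le j^{1/4}$. Any dense sequence takes this form once enough zeros are inserted. The empirical divergence of arm $a$ to a distribution $\rho$ after $n\geq 1$ pulls, and the threshold for a vector of counts $N$, are
\begin{align}
\hd_{a,n}(\rho)&=\max_{0\le j\le n}\Big\{\frac1n\sum_{s=1}^n h_j(Y_{a,s})-\log\rho(e^{h_j})\Big\},\label{eq:hd}\\
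\beta(N,\delta)&=L+1+\sum_{a:\,N_a\ge1}\big(a+2\log(N_a+1)\big).\label{eq:beta}
\end{align}
We set $\hd_{a,0}=0$. The function $\hd_{a,n}$ is nonnegative, continuous and convex, and it depends on $\rho$ through finitely many linear statistics.

The algorithm works in rounds $t=0,1,\dots$ and maintains cumulative weights $W(t)$ with $\sum_aW_a(t)=t$. At the start of round $t$, arm $a$ has been pulled $N_a(t)=\lfloor W_a(t)\rfloor$ times. The evidence against $\lambda$ is
\[
\ell_t(\lambda)=\sum_a N_a(t)\,\hd_{a,N_a(t)}(\lambda_a).
\]
Each arm is also credited with a constant amount of evidence: $b_a=1$ if $K<\infty$, and $b_a=2^{-a}$ if $K=\infty$. Let $b=\sum_ab_a$. The words leader and challenger below follow the top-two methods introduced by \citet{russo2016}.

\begin{algorithm}[ht]
\smallskip
\textbf{Initialization} Set $W(0)=0$. Then, for $t=0,1,2,\dots$

\smallskip
\textbf{Projections} Choose a leader $\lambda(t)\in\cS$ and a challenger $\lambda'(t)\in\alt(\lambda(t))$ with
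\[
\ell_t(\lambda(t))\le\inf_{\cS}\ell_t+1,\qquad Z(t):=\ell_t(\lambda'(t))\le\inf_{\alt(\lambda(t))}\ell_t+1 .
\]
\textbf{Stopping and decision rules} If $Z(t)\ge\beta(N(t),\delta)+1$, stop and output $\hi=i(\lambda(t))$.

\smallskip
\textbf{Sampling rule} Otherwise put
\begin{gather*}
g_a(t)=\hd_{a,N_a(t)}(\lambda_a(t))+\hd_{a,N_a(t)}(\lambda'_a(t)),\qquad R(t)=b+\ell_t(\lambda(t))+Z(t),\\
W_a(t+1)=W_a(t)+\frac{b_a+N_a(t)g_a(t)}{R(t)},
\end{gather*}
and pull once each arm $a$ such that $\lfloor W_a(t+1)\rfloor>\lfloor W_a(t)\rfloor$.
\caption{}\label{alg}
\end{algorithm}

Any measurable choice of the projections is allowed. One exists, because $\ell_t$ is continuous and we may search a fixed countable dense subset of each $\cS_i$. The sampling rule needs no optimization beyond that of the stopping and decision rules. Minimizing $\ell_t$ over a convex $\cS_i$ is a convex program. For general sets we treat the projections as an oracle.

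\paragraph{Gaussian variant.} If $K<\infty$ and all problems in $\cS$ have Gaussian arms of unit variance, one may replace \eqref{eq:hd} and \eqref{eq:beta} by
\begin{equation}\label{eq:gauss}
\hd_{a,n}\big(\mathcal N(x,1)\big)=\frac{(\widehat\mu_{a,n}-x)^2}2,\qquad
\beta(N,\delta)=L+1+\sum_a\log\big(1+(1+L)N_a\big),
\end{equation}
where $\widehat\mu_{a,n}$ is the mean of $Y_{a,1},\dots,Y_{a,n}$. The projections are then the weighted Euclidean ones of \citep{menard2019}, so the computational efficiency of that paper is preserved.

\begin{theorem}\label{th:main}
Algorithm~\ref{alg} is $\delta$-correct for every $\delta\in(0,1)$. For every $\nu\in\cS$ with $\nu\notin\calt(\nu)$, the time $\tau_\delta$ has finite moments of all orders, and for every $q\ge1$
\[
\limsup_{\delta\to0}\frac{\EE_\nu[\tau_\delta^q]^{1/q}}{\log(1/\delta)}\le\bT(\nu).
\]
The same holds for the Gaussian variant.
\end{theorem}

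The next result, proved in Appendix~\ref{app:examples}, lists settings in which this bound meets Theorem~\ref{th:lb}.

\begin{theorem}\label{th:equal}
We have $\bT(\nu)=T^\star(\nu)$, so that Algorithm~\ref{alg} satisfies $\EE_\nu[\tau_\delta]/\log(1/\delta)\to T^\star(\nu)$, in each of the following cases. In (b)--(e), $K$ is finite.
\begin{enumerate}
\item[(a)] $\alt(\nu)$ is closed. This holds if $\cS$ is closed and $\cS_{i(\nu)}$ is relatively open in $\cS$.
\item[(b)] Each arm belongs to a regular minimal exponential family, of any dimension, with a continuous sufficient statistic. The sets $\cS_i$ are otherwise arbitrary.
\item[(c)] $\cS_i$ consists of the problems in $\cD^K$ whose vector of means lies in an arbitrary set $O_i\subset\R^K$. Here $\cD$ is the class of all distributions on $[0,1]$, or of all distributions on $\R$ with $\int|y|^p\,\mathrm d\rho\le B$, for given $p>1$ and $B>0$.
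\item[(d)] The question is to find the arm with the largest median among arbitrary distributions on $\R$, and the arms of $\nu$ are atomless.
\item[(e)] The sets $\cS_i$ are open in $\cM$, and $\nu$ lies outside a meager set that depends only on them.
\end{enumerate}
\end{theorem}

Case (b) contains the setting of Theorem~2 of \citet{menard2019}, with no convexity and no bound on the sub-gradients. The rest of this section gives the steps of the proof of Theorem~\ref{th:main}. Every step covers both versions of the algorithm. The sampling rule does not depend on $\delta$, so we let it run forever and write $\sigma_\delta$ for the stopping round. Note that $\tau_\delta\le\sigma_\delta$.

\subsection{$\delta$-correctness of Algorithm~\ref{alg}}

\begin{proposition}[Maximal inequality]\label{prop:max}
For every $\nu\in\cM$ (with unit variance Gaussian arms in the case of the variant),
\[
\PP_\nu\big(\exists t\ge0,\ \ell_t(\nu)\ge\beta(N(t),\delta)\big)\le\delta .
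\]
\end{proposition}

The proof is in Appendix~\ref{app:dev}. If the leader has the wrong index, then $\nu\in\alt(\lambda(t))$. Therefore
\begin{equation}\label{eq:wrong}
i(\lambda(t))\ne i(\nu)\quad\Longrightarrow\quad Z(t)-1\le\ell_t(\nu).
\end{equation}
A wrong output at round $t$ thus forces $\ell_t(\nu)\ge\beta(N(t),\delta)$, which proves $\delta$-correctness.

\subsection{Asymptotic Optimality of Algorithm~\ref{alg}}

Fix $\nu\in\cS$ with $\Gamma:=\bT(\nu)^{-1}\in(0,\infty]$. For $t\geq1$ let $w(t)=N(t)/t$. Let $k(t)=K$ if $K$ is finite, and $k(t)=2+\log_2t$ otherwise. For a nonnegative vector $u$ with finite support, put
\[
\hF_t(u)=\inf_{\lambda\in\alt(\nu)}\sum_a u_a\,\hd_{a,N_a(t)}(\lambda_a).
\]
The first two propositions hold on every trajectory. They are proved in Appendix~\ref{app:online}.

\begin{proposition}[Tracking]\label{prop:track}
For $t\ge1$ we have $N_a(t)=0$ for all $a>k(t)$, and $t-k(t)\le\sum_aN_a(t)\le t$.
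\end{proposition}

\begin{proposition}[Regret bounds]\label{prop:regret}
Let $1\le t\le T$. If $u\ge0$ satisfies $\sum_au_a\le1$ and is supported on arms with $N_a(t)\ge1$, then
\begin{equation}\label{eq:global}
\sum_{s=t}^{T-1}\frac{\hF_s(u)}{R(s)}\le\log T+2 .
\end{equation}
For the comparator $u=w(t)$ we have
\begin{equation}\label{eq:local}
\sum_{s=t}^{T-1}\frac{\hF_s(w(t))}{R(s)}\le\log\frac Tt+\frac{3k(t)}t .
\end{equation}
\end{proposition}

The randomness enters through a single variable $\xi$, constructed in Appendix~\ref{app:dev}.

\begin{proposition}[Regularity]\label{prop:reg}
There are a constant $C$ and a random variable $\xi\ge0$ with $\PP_\nu(\xi>y)\le Ce^{-y}$ for all $y\geq0$ such that, with $\eps(t)=\xi k(t)^2t^{-1/8}$:
\begin{enumerate}
\item[(i)] $\ell_t(\nu)\le t\,\eps(t)$ for all $t\ge1$;
\item[(ii)] $\hF_s(w(t))^{1/2}\ge\hF_t(w(t))^{1/2}-2\eps(t)^{1/2}$ for all $s\ge t\ge1$;
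\item[(iii)] for each $c\in(0,\Gamma)$ there are a constant $C_c\ge1$ and a deterministic $u\ge0$, with finite support and $\sum_au_a\le1$, such that $\hF_t(u)\ge c$ whenever $N_a(t)\ge C_c(1+\xi)^8$ for all $a$ in the support of $u$.
\end{enumerate}
\end{proposition}

In Appendix~\ref{app:main} we deduce a sharp bound on a typical event and a rough bound that always holds.

\begin{lemma}\label{lem:sharp}
For each $c_0\in(0,\Gamma)$ there is a deterministic $T_0$ such that, for all $T\ge T_0$,
\[
\xi\le(\log T)^{1/9}\quad\Longrightarrow\quad\max_{s\le T}Z(s)\ge c_0T .
\]
\end{lemma}

\begin{lemma}\label{lem:rough}
There is a constant $C$ such that $\sigma_\delta\le C(1+L)\log^3(2+L)\,(1+\xi)^9$ for all $\delta\in(0,1)$.
\end{lemma}

The rough bound loses a power of $\log L$. For $T$ of order $L$, the typical event fails with a probability smaller than any power of $1/\log L$. Theorem~\ref{th:main} follows by combining the two, as detailed at the end of Appendix~\ref{app:main}.

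\section{The Role of the Closure}\label{sec:closure}

There is a sense in which $\bT$ is the exact complexity of every problem. Call an algorithm \emph{robustly} $\delta$-correct if, for every $i$, it outputs $i$ with probability at most $\delta$ under each $\lambda$ in the closure of $\cS\setminus\cS_i$. For such algorithms the proof of Theorem~\ref{th:lb} gives the lower bound $\bT(\nu)\kl(\delta,1-\delta)$. Algorithm~\ref{alg} with \eqref{eq:hd} and \eqref{eq:beta} is one of them. Indeed, when it outputs $i$ we have $\ell_t\ge\beta(N(t),\delta)$ on $\cS\setminus\cS_i$, hence on its closure by continuity, and Proposition~\ref{prop:max} applies under $\lambda$.

One might hope that ordinary $\delta$-correctness always allows $T^\star$, at least under the hypotheses of openness and convexity used in \citep{menard2019}. It does not.

\begin{theorem}\label{th:counter}
There are two disjoint convex sets $\cS_1,\cS_2$, open in $\cM$, with the following property. For every family of $\delta$-correct algorithms, $\delta\in(0,1)$, there is $\nu\in\cS_1$ with $\bT(\nu)<\infty$ and
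\[
\limsup_{\delta\to0}\frac{\EE_\nu[\tau_\delta]}{\log(1/\delta)}\ge\bT(\nu)>5\,T^\star(\nu).
\]
\end{theorem}

In particular, no algorithm attains $T^\star$ at every instance in the setting of Theorem~\ref{th:equal}(e). \citet{ram2026b} have already shown that the infimum of the divergence over a general null hypothesis need not be attainable. The point here is that openness and convexity do not repair this. The proof, in Appendix~\ref{app:counter}, compares two mixtures in the manner of \citet{kraft1955}.

\section{Conclusion}

A gradient ascent attains the characteristic time of the closed alternatives in every Active Exploration problem, with no parametric model and no condition on the sub-gradients. For open hypotheses, this is the classical constant outside a meager set, and the classical constant may be out of reach on that set.

Two questions are left open. Our argument gives no explicit second-order term, and it would be useful to relate that term to the speed at which the functions $h_j$ approximate the supremum in \eqref{eq:dv}. It would also be useful to find, for specific nonparametric models, lists of functions that make the projections as cheap as in the Gaussian variant.

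\appendix

\section{Examples}\label{app:examples}

We prove Theorem~\ref{th:equal}. Case (a) is immediate. As an illustration with $K=\infty$, take $\cX=[0,1]$ and $\cS=\cM$, and ask whether some arm has mean larger than $1/2$. When the answer is yes, the alternatives are closed, and Algorithm~\ref{alg} attains the constant given by
\[
T^\star(\nu)^{-1}=\sup_a\,\inf\{\KL(\nu_a,\rho):\ \rho\text{ has mean at most }1/2\}.
\]

From now on $K$ is finite. In the definitions of $T^\star$ and $\bT$ we may restrict $w$ to rational vectors with positive entries, because $(1-\eps)w$ is dominated by such a vector for every $w\in\Sigma_K$ and $\eps\in(0,1)$. For (b)--(d) it is therefore enough to check the following.

\begin{quote}
$(*)$ If $\lambda^n\in\alt(\nu)$ converges to $\lambda$ and all $\KL(\nu_a,\lambda_a)$ are finite, then for each $\eps>0$ some $\widetilde\lambda\in\alt(\nu)$ satisfies $\KL(\nu_a,\widetilde\lambda_a)\le\KL(\nu_a,\lambda_a)+\eps$ for all $a$.
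\end{quote}

Note that replacing $\lambda_a$ by a mixture $(1-\gamma)\lambda_a+\gamma\rho$ increases $\KL(\nu_a,\lambda_a)$ by at most $-\log(1-\gamma)$.

\subsection{Exponential Families}

Fix an arm $a$ and take $\nu_a$ as the reference measure. The family reads $\mathrm d\rho_\theta=e^{\theta\cdot\phi-\psi(\theta)}\mathrm d\nu_a$, where $\phi:\cX_0\to\R^d$ is continuous on a Borel set $\cX_0\subset\cX$ that carries $\nu_a$. Regularity means that $\Theta=\{\psi<\infty\}$ is open. Minimality means that the law of $\phi$ is not carried by an affine hyperplane. Write $\lambda^n_a=\rho_{\theta_n}$.

Choose $d+1$ affinely independent points in the support of the law of $\phi$. Surround them by open balls $B_0,\dots,B_d$, so small that any points $y_j\in\overline B_j$ are still affinely independent. Let $U_j\subset\cX$ be open with $U_j\cap\cX_0=\phi^{-1}(B_j)$. Since $\nu_a(U_j)>0$ and $\nu_a\ll\lambda_a$, we have $\liminf_n\rho_{\theta_n}(U_j)\ge\lambda_a(U_j)>0$. Thus the ratio $\rho_{\theta_n}(U_j)/\nu_a(U_j)$ stays in a compact subset of $(0,\infty)$.

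By the intermediate value theorem, this ratio equals $e^{\theta_n\cdot y-\psi(\theta_n)}$ for some $y\in\overline B_j$. As this holds for $j=0,\dots,d$, the coefficients $\theta_n$ and $\psi(\theta_n)$ are bounded. Along a subsequence $\theta_n\to\theta$, and $\theta\in\Theta$ by Fatou's lemma. Since $\psi$ is continuous on $\Theta$, we get $\lambda_a=\rho_\theta$ and
\[
\KL(\nu_a,\lambda_a^n)=\psi(\theta_n)-\theta_n\cdot\nu_a(\phi)\longrightarrow\KL(\nu_a,\lambda_a).
\]
After extracting a subsequence for each arm in turn, $(*)$ holds with $\widetilde\lambda=\lambda^n$ for a large $n$.

\subsection{Means of Bounded or Heavy-Tailed Arms}

The class $\cD$ is convex and closed. The mean is continuous on it, by uniform integrability in the heavy-tailed case. The possible means form a compact interval $[m_-,m_+]$, and the Dirac masses at $m_-$ and $m_+$ belong to $\cD$.

Let $m^n\to m$ be the vectors of means of $\lambda^n$ and $\lambda$. If $m_a^n>m_a$, mix $\lambda_a$ with the Dirac mass at $m_+$, giving the latter the weight $(m_a^n-m_a)/(m_+-m_a)$. If $m_a^n<m_a$, use $m_-$ in the same way. The resulting problem is in $\cD^K$ and has vector of means $m^n$, so it belongs to $\alt(\nu)$. The mixing weights tend to zero, which gives $(*)$.

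\subsection{Best Median}

Here $K\geq2$, and $\cS_i$ is the set of problems on $\R$ for which some real $x$ satisfies $\lambda_i((x,\infty))>1/2$ and $\lambda_a((-\infty,x))>1/2$ for all $a\ne i$. After extraction, all $\lambda^n$ lie in the same $\cS_j$, $j\neq i(\nu)$, with separating points $x_n\to x_\infty\in[-\infty,+\infty]$. The portmanteau theorem gives $\lambda_j([x_\infty,+\infty])\ge1/2$ and $\lambda_a([-\infty,x_\infty])\ge1/2$ for $a\ne j$. Hence there is a real $x$ with
\[
\lambda_j((-\infty,x))\le1/2,\qquad\lambda_a((x,+\infty))\le1/2\quad(a\ne j).
\]
Indeed, take $x=x_\infty$ if this is finite, and otherwise take $x$ of the same sign with $|x|$ large.

Move the mass that $\lambda_j$ gives to $\{x,\pm\infty\}$ to the point $x+1$. For $a\ne j$, move the mass that $\lambda_a$ gives to $\{x,\pm\infty\}$ to $x-1$. No divergence increases, because the arms of $\nu$ give no mass to these three points. Finally, mix in a small Dirac mass at $x+1$ for arm $j$, and at $x-1$ for the others. The result lies in $\cS_j$, which gives $(*)$.

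\subsection{Open Hypotheses}

We first show that, for distributions $\rho^n\to\rho$ and $\rho'$ on $\cX$, there are Markov kernels $Q_n$ with $\rho Q_n=\rho^n$ and $\rho'Q_n\to\rho'$. Since $\cX$ is compact, $\rho$ and $\rho^n$ have couplings whose mean distance tends to zero. Disintegrate them to get $Q_n$, and redefine $Q_n$ as the identity on a $\rho$-null set that carries the singular part of $\rho'$. The mean displacement $x\mapsto\int\mathrm{dist}(x,y)\,Q_n(x,\mathrm dy)$ is bounded, tends to zero in $\rho$-probability, and vanishes on that null set. So it tends to zero in $L^1(\rho')$, and $\rho'Q_n\to\rho'$.

Fix $i$ and a rational $w\in\Sigma_K$ with positive entries. The set $A=\cS\setminus\cS_i$ is open. For $\nu\in\cM$ put $G(\nu)=\inf_{\lambda\in A}\sum_aw_a\KL(\nu_a,\lambda_a)$.

If $\nu^n\to\nu$ and $\lambda\in A$, the kernels and data processing give $\lambda^n\to\lambda$ with $\KL(\nu^n_a,\lambda^n_a)\le\KL(\nu_a,\lambda_a)$ for all $a$. Eventually $\lambda^n\in A$. Hence $G$ is upper semicontinuous, and its points of discontinuity form a meager set.

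If instead $\lambda^n\in A$ converges to $\lambda\in\overline A$, the kernels give $\nu^n\to\nu$ with $G(\nu^n)\le\sum_aw_a\KL(\nu_a,\lambda_a)$. So at every point of continuity of $G$, the infima over $A$ and $\overline A$ coincide. A countable union over $i$ and $w$ proves (e).

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Constants denoted by $C$ may change from line to line. They do not depend on $\delta$, on $T$ or on the observations. Since $\nu$ and $\lambda'(t)$ belong to $\cS$, the choice of the leader gives
\begin{equation}\label{eq:R}
R(t)\le b+1+\min\{\ell_t(\nu),Z(t)\}+Z(t).
\end{equation}
By Proposition~\ref{prop:track}, both thresholds satisfy
\begin{equation}\label{eq:betabound}
\max_{s\le T}\beta(N(s),\delta)+1\le L+C\log^2(2+L+T).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
Choose $c_0<c<c'<\Gamma$ and $\alpha\in(0,1/2)$ with $(1-2\alpha)c'>c$. Let $u$ be given by Proposition~\ref{prop:reg}(iii) for $c'$. Put
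\[
t_0=\lceil T^\alpha\rceil,\qquad t_1=\lceil T^{2\alpha}\rceil,\qquad\eps=T^{-\alpha/9}.
\]
We work on the event $\{\xi\le(\log T)^{1/9}\}$. All asymptotic statements are for $T\to\infty$, uniformly on this event. For $s\in[t_0,T]$ we have $\eps(s)\le(\log T)^{1/9}k(T)^2T^{-\alpha/8}$. So for $T$ large, $\eps(s)+(b+2)/s\le\eps$. By Proposition~\ref{prop:reg}(i) and \eqref{eq:R},
\begin{equation}\label{eq:RZ}
\ell_s(\nu)\le\eps s\quad\text{and}\quad R(s)\le Z(s)-1+\eps s\qquad\text{for all }s\in[t_0,T].
\end{equation}

\emph{Step 1: some $s\in[t_0,T]$ satisfies $R(s)\ge cs$.} Suppose not. Then every arm satisfies
\[
W_a(t_1)\ge\sum_{s=t_0}^{t_1-1}\frac{b_a}{cs}\ge\frac{b_a}c\log\frac{t_1}{t_0}\sim\frac{\alpha b_a}c\log T .
\]
On the other hand $C_{c'}(1+\xi)^8=O((\log T)^{8/9})$, and $u$ has finite support. Proposition~\ref{prop:reg}(iii) therefore gives $\hF_s(u)\ge c'$ for all $s\ge t_1$, once $T$ is large. By \eqref{eq:global},
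\[
\frac{c'}c\log\frac T{t_1}\le\sum_{s=t_1}^{T-1}\frac{\hF_s(u)}{R(s)}\le\log T+2 .
\]
This fails for large $T$ because $(1-2\alpha)c'>c$.

\emph{Step 2: comparison with the last such round.} Let $t$ be the largest integer in $[t_0,T]$ with $R(t)\ge ct$. By \eqref{eq:RZ}, for $T$ large,
\[
Z(t)-1\ge(c-\eps)t>\eps t\ge\ell_t(\nu).
\]
By \eqref{eq:wrong}, the leader of round $t$ has the correct index. So $\alt(\lambda(t))=\alt(\nu)$, and the choice of the challenger gives $\hF_t(w(t))\ge(Z(t)-1)/t\ge c-\eps$. Proposition~\ref{prop:reg}(ii) then gives $\hF_s(w(t))\ge c-O(\sqrt\eps)$ for all $s\ge t$. By \eqref{eq:local},
\[
\sum_{s=t}^{T-1}\frac c{R(s)}\le\big(1+O(\sqrt\eps)\big)\Big(\log\frac Tt+\frac{3k(T)}{t_0}\Big)=\log\frac Tt+o(1),
\]
since $\sqrt\eps\log T\to0$. As $\log(T/t)\le\sum_{s=t}^{T-1}1/s$, we obtain
\begin{equation}\label{eq:contra}
\sum_{s=t}^{T-1}\Big(\frac c{R(s)}-\frac1s\Big)\le o(1).
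\end{equation}

\emph{Step 3: conclusion.} Suppose that $Z(s)<c_0T$ for all $s\le T$, and fix $\theta\in(c_0/c,1)$. By \eqref{eq:RZ}, for $T$ large, $R(s)\le\theta cT$ on $[t_0,T]$. In particular $t\le\theta T$. In \eqref{eq:contra}, the term $s=t$ is at least $-1/t_0$. All later terms are positive by the choice of $t$, and those with $s>\theta T$ are at least $1/(\theta T)-1/s$. The sum is therefore at least
\[
-\frac1{t_0}+\sum_{\theta T<s<T}\Big(\frac1{\theta T}-\frac1s\Big)=\frac1\theta-1-\log\frac1\theta+o(1).
\]
The constant on the right is positive. This contradicts \eqref{eq:contra} for large $T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rough}]
Fix $c\in(0,\Gamma)$ and the corresponding $u$ of Proposition~\ref{prop:reg}(iii). Let $T\ge1$ be an integer with $\sigma_\delta>2T$. By \eqref{eq:R}, \eqref{eq:betabound} and the stopping rule,
\[
R(s)\le B:=C(1+L)\log^2(2T)\qquad\text{for all }s\le2T.
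\]
Hence $N_a(T)\ge b_aT/B-1$ for every arm. If $N_a(T)<C_c(1+\xi)^8$ for some $a$ in the support of $u$, then $T\le CB(1+\xi)^8$. Otherwise $\hF_s(u)\ge c$ for all $s\ge T$, and \eqref{eq:global} between $T$ and $2T$ gives $cT/B\le\log(2T)+2$. In both cases
\[
T\le x\log^3(2T),\qquad\text{where }x=C(1+L)(1+\xi)^8\ge1 .
\]
Since $\log^3(2T)\le C\sqrt T$, this implies $T\le Cx^2$, and then $T\le Cx\log^3(2x)$. Therefore $\sigma_\delta\le Cx\log^3(2x)$, which implies the lemma.
\end{proof}

We can now conclude. The moments of $\tau_\delta$ are finite by Lemma~\ref{lem:rough} and the tail bound on $\xi$. Fix $0<c<c_0<\Gamma$ and put $T=\lceil L/c\rceil$. For small $\delta$, the right side of \eqref{eq:betabound} is at most $c_0T$. So Lemma~\ref{lem:sharp} gives $\sigma_\delta\le T$ on $\{\xi\le(\log T)^{1/9}\}$. Using Lemma~\ref{lem:rough} on the complement,
\begin{align*}
\EE_\nu[\tau_\delta^q]&\le T^q+(CL\log^3L)^q\,\EE_\nu\Big[(1+\xi)^{9q}\,\mathbf 1\{\xi>(\log T)^{1/9}\}\Big]\\
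&\le T^q+C_q\,L^q(\log L)^{3q}\,e^{-(\log T)^{1/9}/2}=T^q+o(L^q),
\end{align*}
where the second line uses the Cauchy--Schwarz inequality. The limit superior in Theorem~\ref{th:main} is thus at most $1/c$. Letting $c$ increase to $\Gamma$ finishes the proof, also when $\Gamma=\infty$.\qed

\section{Deviations Inequalities}\label{app:dev}

We use Ville's inequality: a nonnegative martingale of mean one ever reaches the level $1/\delta$ with probability at most $\delta$.

\begin{proof}[Proof of Proposition~\ref{prop:max}]
Let $j=(j_a)$ be a sequence of nonnegative integers with finite support, and let $N$ be the current vector of counts. The process
\[
M^j=\prod_a\exp\Big(\sum_{s=1}^{N_a}h_{j_a}(Y_{a,s})-N_a\log\nu_a(e^{h_{j_a}})\Big),
\]
indexed by the total number of pulls, is a martingale of mean one. Give it the weight
\[
\pi(j)=\prod_{a:\,j_a\ge1}\frac{2^{-a}}{j_a(j_a+1)},\qquad\text{so that}\qquad\sum_j\pi(j)=\prod_a(1+2^{-a})\le e .
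\]
By Ville's inequality and a union bound, with probability at least $1-\delta$ we have $\log M^j<L+1-\log\pi(j)$ for all $j$ and at all times. By \eqref{eq:hd}, $\ell_t(\nu)=\log M^j$ for some $j$ with $j_a\le N_a(t)$ for all $a$. For such a $j$, $L+1-\log\pi(j)\le\beta(N(t),\delta)$.

For the Gaussian variant we use the method of mixtures \citep{pena2009}. Let $\mu_a$ be the mean of $\nu_a$, let $S_a=\sum_{s\le N_a}(Y_{a,s}-\mu_a)$, and put $v=1+L$. Integrating $\prod_ae^{\theta_aS_a-\theta_a^2N_a/2}$ over independent $\theta_a\sim\mathcal N(0,v)$ gives a martingale $M$ of mean one. At round $t$,
\[
\log M=\sum_a\Big(\frac{vS_a^2}{2(1+vN_a)}-\frac12\log(1+vN_a)\Big)\ge\frac v{1+v}\,\ell_t(\nu)-\frac12\sum_a\log(1+vN_a).
\]
With probability at least $1-\delta$ we always have $\log M<L$. Since $(1+1/v)L\le L+1$ and $1+1/v\le2$, this gives the threshold in \eqref{eq:gauss}.
\end{proof}

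\begin{proof}[Proof of Proposition~\ref{prop:reg}]
Put $D_{a,n}(\rho)=\max_{0\le j\le n}\{\nu_a(h_j)-\log\rho(e^{h_j})\}$. For the Gaussian variant put $D_{a,n}(\rho)=\KL(\nu_a,\rho)$. In both cases $D_{a,n}$ is nonnegative, nondecreasing in $n$, and zero at $\nu_a$. Moreover, for all $\rho$,
\[
\Big(\hd_{a,n}(\rho)^{1/2}-D_{a,n}(\rho)^{1/2}\Big)^2\le\Delta_{a,n},
\]
where $\Delta_{a,n}=\max_{1\le j\le n}|n^{-1}\sum_{s\le n}h_j(Y_{a,s})-\nu_a(h_j)|$, or $\Delta_{a,n}=(\widehat\mu_{a,n}-\mu_a)^2/2$ for the variant. Define
\[
\xi=\sup_{a,\,n\ge1}\frac{n^{1/8}\Delta_{a,n}}a .
\]
The probability that $\Delta_{a,n}>yan^{-1/8}$ is at most $2n\exp(-a^2n^{1/4}y^2/2)$ by Hoeffding's inequality, or at most $2\exp(-an^{7/8}y)$ for the variant. Summing over $a$ and $n$ gives $\PP_\nu(\xi>y)\le Ce^{-y}$ for $y\ge4$, hence for all $y\geq0$ after enlarging $C$.

Let $F_t(u)$ be defined like $\hF_t(u)$, with $D$ in place of $\hd$. It is nondecreasing in $t$. Suppose that $u$ is supported on arms with $N_a(t)\ge1$. Apply Minkowski's inequality in $L^2(u)$ for each $\lambda$, and take the infimum over $\lambda$. For all $s\ge t$ this gives
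\begin{equation}\label{eq:mink}
\big|\hF_s(u)^{1/2}-F_s(u)^{1/2}\big|\le\Big(\xi\sum_{a:\,u_a>0}a\,u_aN_a(t)^{-1/8}\Big)^{1/2}.
\end{equation}

By Proposition~\ref{prop:track}, $\xi\sum_aaN_a(t)^{7/8}\le\xi k(t)^2t^{7/8}=t\eps(t)$. Since $\hd_{a,n}(\nu_a)\le\Delta_{a,n}$, this proves (i). It also shows that the right side of \eqref{eq:mink} is at most $\eps(t)^{1/2}$ for $u=w(t)$. Using \eqref{eq:mink} at rounds $s$ and $t$, together with $F_s\ge F_t$, proves (ii).

For (iii), fix $c_1\in(c,\Gamma)$ and $w\in\Sigma_K$ such that $\sum_aw_a\KL(\nu_a,\lambda_a)>c_1$ on $\calt(\nu)$. The functions
\[
\varphi_m(\lambda)=\sum_{a\le\min(m,K)}w_aD_{a,m}(\lambda_a)
\]
are continuous on $\cM$. By \eqref{eq:dv} and the density of $(h_j)$, they increase to $\sum_aw_a\KL(\nu_a,\lambda_a)$. The open sets $\{\varphi_m>c_1\}$ are nested and cover the compact set $\calt(\nu)$. So $\varphi_m>c_1$ on $\alt(\nu)$ for some $m$. For the Gaussian variant this holds directly with $m=K$.

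Let $u$ be the restriction of $w$ to the arms $a\le m$. If $N_a(t)\ge n_0\ge m$ on the support of $u$, then $F_t(u)\ge c_1$, and \eqref{eq:mink} gives
\[
\hF_t(u)^{1/2}\ge\sqrt{c_1}-\big(\xi m\,n_0^{-1/8}\big)^{1/2}.
\]
This is at least $\sqrt c$ for $n_0=C_c(1+\xi)^8$ with $C_c$ large enough.
\end{proof}

\section{Tracking and Online Concave Optimization}\label{app:online}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
The increments of $W$ sum to one in each round. So $t-\sum_aN_a(t)$ is the sum of the fractional parts of the $W_a(t)$, which settles the case $K<\infty$.

Let $K=\infty$. Then $R(s)\ge b=1$, so $W_a$ grows by at most $2^{-a}$ per round as long as $N_a=0$. Every $a>\log_2t$ therefore has $W_a(t)\le2^{-a}t<1$. These arms have not been pulled, and their weights sum to at most $2$. The other arms contribute at most $\log_2t$ to the sum of the fractional parts.
\end{proof}

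\begin{proof}[Proof of Proposition~\ref{prop:regret}]
The leader and the challenger have different indices, so at least one of them belongs to $\alt(\nu)$. As $\hd\ge0$, we get $\hF_s(u)\le\sum_au_ag_a(s)$ in every round, whether or not the leader is correct.

Fix an arm with $N_a(t)\ge1$, and let $s\ge t$. The update gives
\[
\frac{g_a(s)}{R(s)}\le\frac{W_a(s+1)-W_a(s)}{N_a(s)} .
\]
Every $x\in[W_a(s),W_a(s+1)]$ satisfies $N_a(s)\ge\max\{N_a(t),x-2\}$. Hence
\[
\sum_{s=t}^{T-1}\frac{g_a(s)}{R(s)}\le\int_{N_a(t)}^{N_a(T)+2}\frac{\mathrm dx}{\max\{N_a(t),x-2\}}=\log\frac{N_a(T)}{N_a(t)}+\frac2{N_a(t)} .
\]
The right side is at most $\log T+2$. Multiplying by $u_a$ and summing over $a$ proves \eqref{eq:global}.

For \eqref{eq:local}, let $n=\sum_aN_a(t)$. We may assume that $n\ge1$. By Jensen's inequality and Proposition~\ref{prop:track},
\[
\sum_{a:\,N_a(t)\ge1}\frac{N_a(t)}t\log\frac{N_a(T)}{N_a(t)}\le\frac nt\log\frac Tn\le\log\frac Tt+\frac{t-n}t\le\log\frac Tt+\frac{k(t)}t .
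\]
The terms $2/N_a(t)$ contribute at most $2k(t)/t$ in total.
\end{proof}

\section{Counter Example: Proof of Theorem~\ref{th:counter}}\label{app:counter}

\emph{The hypotheses.} One arm is enough. Let $\cX$ be the compact space of triples $(y,x,z)$, where $y$ is a bit and $x,z$ are infinite binary sequences. Let $f$ range over the maps from nonempty finite binary words to $\{0,1\}$. These maps form a compact space, which we equip with the fair coin product measure. Put
\[
C_f=\{(y,x,z):\ z_r=f(x_1\dots x_r)\text{ for all }r\ge1\},
\]
\[
\cS_1=\{\lambda:\ \lambda(y=1)<1/2\},\qquad
\cS_2=\Big\{\lambda:\ \lambda(y=1)>1/2,\ \sup_f\lambda(C_f)<1/2\Big\}.
\]
Both sets are convex. Imposing only the constraints $r\le m$ shows that $(f,\lambda)\mapsto\lambda(C_f)$ is a decreasing limit of continuous functions. It is thus upper semicontinuous, and so is its supremum over the compact space of maps $f$. Both sets are therefore open.

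Under $\nu_{f,p}$, let $y$ be Bernoulli with parameter $p$, let $x$ be an independent sequence of fair bits, and let $z_r=f(x_1\dots x_r)$ for all $r$. Define $\lambda_{f,p,m}$ in the same way, except that the bits $z_r$ with $r>m$ are fresh fair bits. This distribution gives mass zero to every $C_{f'}$, so it belongs to $\cS_2$ when $p>1/2$.

\emph{The two characteristic times.} Let $\nu_f=\nu_{f,1/4}\in\cS_1$ and $\kappa=\kl(1/4,1/2)=0.1308\ldots$ Since $\nu_f(C_f)=1$, data processing gives $\KL(\nu_f,\lambda)\ge\log2>5\kappa$ for all $\lambda\in\cS_2$. Every $\lambda$ in the closure of $\cS_2$ has $\lambda(y=1)\ge1/2$, hence $\KL(\nu_f,\lambda)\ge\kappa$. Equality holds for $\nu_{f,1/2}$, which is the limit of $\lambda_{f,p,m}$ as $m\to\infty$ and $p\downarrow1/2$. Thus $\bT(\nu_f)=1/\kappa>5\,T^\star(\nu_f)$.

\emph{The lower bound.} Fix a $\delta$-correct algorithm and an integer $n$, and let $E=\{\tau_\delta\le n,\ \hi=1\}$. Let $Q_p$ and $Q_{p,m}$ be the laws of $n$ independent samples from $\nu_{f,p}$ and from $\lambda_{f,p,m}$, averaged over $f$.

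The prefixes $x_1\dots x_m$ of the $n$ samples are distinct with probability at least $1-n^22^{-m}$. In that case, under $Q_p$, the bits $z_r$ with $r>m$ are values of $f$ at distinct words of length greater than $m$. They are therefore fair bits, independent of each other and of the rest, exactly as under $Q_{p,m}$. For $p>1/2$ it follows that
\[
Q_p(E)\le Q_{p,m}(E)+n^22^{-m}\le\delta+n^22^{-m}.
\]
Letting $m\to\infty$ and then $p\downarrow1/2$ gives $Q_{1/2}(E)\le\delta$.

Under $Q_{1/4}$, the log-likelihood ratio $\Lambda_n=\log(\mathrm dQ_{1/4}/\mathrm dQ_{1/2})$ is a sum of $n$ independent bounded variables of mean $\kappa$. Fix $\eta\in(0,1)$ and take $n=\lfloor(1-\eta)L/\kappa\rfloor$. By Hoeffding's inequality, for some $c_\eta>0$,
\[
\int\PP_{\nu_f}(\tau_\delta\le n)\,\mathrm df\le\delta+Q_{1/4}(E)
\le\delta+\delta e^{(1+\eta)\kappa n}+Q_{1/4}\big(\Lambda_n>(1+\eta)\kappa n\big)
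\le\delta+\delta^{\eta^2}+e^{-c_\eta n}.
\]
The right side is summable along $\delta=2^{-j}$, $j\geq1$. So for almost every $f$, $\PP_{\nu_f}(\tau_\delta\le n)\to0$ along this sequence, and
\[
\limsup_{\delta\to0}\frac{\EE_{\nu_f}[\tau_\delta]}{L}\ge\frac{1-\eta}\kappa .
\]
Letting $\eta\to0$ along a sequence shows that almost every $\nu_f$ satisfies the conclusion of the theorem.\qed

\end{document}
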